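\documentclass[10pt,letterpaper]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qmax}{Q_{\max}}
\newcommand{\Qmean}{Q_{\mathrm{mean}}}

\begin{document}

\title{Near-Optimal Scenario Complexity of Newton-Type Methods of Every Order for Convex Robust Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many scenario evaluations a Newton-type method needs to solve the objective-wise worst case counterpart of a convex multiobjective problem with $p$ scenarios. An evaluation of one scenario returns polynomial models of degree at most $q$, where $q\ge2$ is fixed. Their values and gradients are exact, and their Hessians are in error by at most $\delta+Mt^{q-1}$ at distance $t$. This covers Newton's method, tensor methods of every order, and approximate Hessians of known accuracy $\delta$. For a compact convex feasible set of diameter $R$, put $\mu=MR^{q+1}/\eps$ and $\nu=\delta R^2/\eps$. We give a randomized algorithm that finds an $\eps$-weakly efficient point with
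\[
\widetilde O\Big(p+p\,\mu^{\frac{2}{3q+3}}+p^{\frac{3q-1}{3q+1}}\mu^{\frac{2}{3q+1}}+p\,\nu^{1/3}+p^{3/4}\nu^{1/2}\Big)
\]
evaluations in expectation. We prove that, in high dimension, each of the five terms is necessary for every randomized algorithm that evaluates at feasible points, and that deterministic algorithms need order $p(\mu^{2/(3q+1)}+\nu^{1/2})$ evaluations. The same arguments give the complexity of convex finite sums at every order $q\ge 2$. The main tool is an inequality for the highest cutting plane that a polynomial model of a convex function certifies. Only evaluations are counted, and the arithmetic cost of the subproblems is not bounded.
\end{abstract}

\section{Introduction}

A multiobjective optimization problem asks for a point at which several functions are small at once. Their minimizers usually differ, so one looks for a point that cannot be improved in all of them. In an uncertain problem the functions also depend on a scenario, which is known only to lie in a set $U=\{\xi_1,\dots,\xi_p\}$. This gives the family $P(U)$ of problems
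\[
P(\xi_i):\quad \min_{x\in X}\ \big(\zeta_1(x,\xi_i),\dots,\zeta_m(x,\xi_i)\big),\qquad i=1,\dots,p,
\]
with feasible set $X\subset\R^n$. The objective-wise worst case counterpart of \citet{KL} is
\begin{equation}\label{RC}
RC:\quad \min_{x\in X}\ \big(F_1(x),\dots,F_m(x)\big),\qquad F_j(x)=\max_{1\le i\le p}\zeta_j(x,\xi_i).
\end{equation}
Its weakly efficient points are robust weakly efficient for $P(U)$ \citep{EIS}.

Newton and quasi Newton methods for smooth multiobjective problems were given by \citet{FGS} and \citet{Pov}. \citet{KMAG} carried the quasi Newton method over to $RC$. They keep a Hessian approximation for each objective and scenario, with the aim of lowering the cost of Newton's method, and they compare methods by counting evaluations. Their algorithm evaluates all $p$ scenarios at every iterate. Two questions arise from that work. How many scenario evaluations does $RC$ require when curvature information is available? And what is lost when the Hessians are only approximate?

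For one convex function the answers are known. Let the feasible set have diameter $R$, let the $q$-th derivative be $M$-Lipschitz, let the Hessians be known to within $\delta$, and put
\begin{equation}\label{munu}
\mu=MR^{q+1}/\eps,\qquad \nu=\delta R^2/\eps .
\end{equation}
With exact derivatives, about $\mu^{2/(3q+1)}$ evaluations are sufficient for accuracy $\eps$ \citep{MS,Gas} and also necessary \citep{ASS,GKNS}. For $q=2$, inexact Hessians add the term $\nu^{1/2}$ \citep{CLLLZ}.

Less is known about the dependence on $p$. \citet{DN} study tensor methods for maxima that evaluate all components at each step. \citet{CJJS} show that gradient methods for a maximum gain from sampling the components, and they give lower bounds for Lipschitz and for smooth components. For averages, second-order methods are studied by \citet{AS}, \citet{TK} and \citet{ZCLZ}. The last two papers give optimal or near-optimal bounds for Lipschitz Hessians. We know of no published result that determines the dependence on $p$ for a maximum with Hessian information, or for an average at arbitrary order.

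In this paper we determine it for every $q\ge2$, assuming that each $\zeta_j(\cdot,\xi_i)$ is convex and that $X$ is compact and convex. Define
\begin{align}
\Qmean(\mu,\nu)&=p\Big[1+(\mu/p)^{\frac{2}{3q+1}}+(\nu/\sqrt p)^{1/2}\Big],\label{Qmean}\\
\Qmax(\mu,\nu)&=\Qmean(\mu,\nu)+p\Big[\mu^{\frac{2}{3q+3}}+\nu^{1/3}\Big].\label{Qmax}
\end{align}
Given $R$, $M$ and $\delta$, our algorithm solves $RC$ to accuracy $\eps$ with $\Qmax$ scenario evaluations in expectation, up to logarithmic factors and a constant depending on $q$ (Theorem~\ref{upper}). In high dimension, every algorithm that evaluates at points of $X$ needs order $\Qmax$ evaluations (Theorem~\ref{lower}). For the mean over the scenarios the corresponding quantity is $\Qmean$.

It may help to read these bounds as errors after $Kp$ evaluations, that is, after the work of $K$ full iterations. Up to logarithmic factors, the best possible error for $RC$ is
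\[
\frac{MR^{q+1}}{K^{(3q+1)/2}\,\min\{K,p\}}+\frac{\delta R^2}{K^2\,\min\{K,\sqrt p\}} .
\]
Deterministic algorithms cannot gain the two factors $\min\{\cdot,\cdot\}$ (Theorem~\ref{det}). For example, with exact Hessians and $p\ge K$, the optimal Newton rate improves from $K^{-7/2}$ to $K^{-9/2}$. The gain from sampling stops at $p$ for exact Hessians, but at $\sqrt p$ for the error caused by approximate ones.

The difficulty is that nothing is assumed about the size of the derivatives of orders $1,\dots,q$. A scenario may be arbitrarily steep in some directions and flat in others, and these directions may change from point to point. Its Taylor polynomial need not be convex or lie below it. The usual variance bounds, which rest on a Lipschitz gradient, are therefore unavailable. We replace them by Theorem~\ref{key}, an inequality for the highest cutting plane certified by a polynomial model.

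Several other ingredients are borrowed. Smoothing the maximum and minimizing over small balls come from \citet{Ball,CJJS}. Raising a lower model one random component at a time comes from \citet{SZ} and \citet{Mai}. Lemma~\ref{chain} combines the hidden chain of \citet{CJJS} with links of the kind used by \citet{ASS}, and Theorem~\ref{det} uses the adversary of \citet{WS}. A factor $p^{3/4}$ also occurs under Hessian similarity \citep{LHYZ}. Lemma~\ref{tree} obtains it for convex scenarios, each with its own approximate Hessian.

The results concern evaluations only. The subproblems use stored polynomials and are assumed to be solved exactly. Also, $\delta$ is a known bound in operator norm, and we do not claim that BFGS matrices satisfy such a bound with small $\delta$.

Section~\ref{s2} fixes the evaluation model and records two elementary lemmas. Subsection~\ref{s31} proves the cutting plane inequality, and Subsection~\ref{s32} uses it to solve a subproblem on a ball. Subsection~\ref{s33} states the algorithm, and Subsections~\ref{s34} and~\ref{s35} prove its convergence and its rate. Subsection~\ref{s36} contains the lower bounds. Section~\ref{s4} concludes.

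\section{Preliminaries}\label{s2}

We write $\Lambda=\{1,\dots,m\}$, $\bar\Lambda=\{1,\dots,p\}$ and $\zeta_{ij}=\zeta_j(\cdot,\xi_i)$, and $\zeta(x)$ denotes the array $(\zeta_{ij}(x))$. Norms are Euclidean or spectral, and $B(z,\rho)$ is a closed ball. The letters $c$ and $C$, with or without a numerical subscript, denote positive constants that depend only on $q$.

Throughout, $X\subset\R^n$ is a known nonempty compact convex set of diameter at most $R$. Each $\zeta_{ij}$ is convex and twice continuously differentiable on $\R^n$. The integer $q\ge2$ and the numbers $\delta,M\ge0$, not both zero, are known.

\begin{dfn}\label{oracle}
An \emph{evaluation} of scenario $i$ at $z\in X$ returns, for each $j\in\Lambda$, a polynomial $T$ of degree at most $q$ such that, with $f=\zeta_{ij}$,
\begin{equation}\label{model}
T(z)=f(z),\quad \nabla T(z)=\nabla f(z),\quad
\|\nabla^2T(x)-\nabla^2f(x)\|\le\delta+M\|x-z\|^{q-1}\quad(x\in\R^n).
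\end{equation}
\end{dfn}

If the $q$-th derivative of $f$ is $M$-Lipschitz, its Taylor polynomial satisfies (\ref{model}) with $\delta=0$. The condition still holds if $\nabla^2f(z)$ is replaced by a symmetric matrix within distance $\delta$ of it. Integrating (\ref{model}) gives, with $t=\|x-z\|$,
\begin{equation}\label{err}
\|\nabla f(x)-\nabla T(x)\|\le\delta t+Mt^q,\qquad |f(x)-T(x)|\le\tfrac12(\delta t^2+Mt^{q+1}).
\end{equation}

\begin{dfn}
A point $x\in X$ is \emph{$\eps$-weakly efficient} for $RC$ if no $x'\in X$ satisfies $F_j(x')<F_j(x)-\eps$ for all $j\in\Lambda$.
\end{dfn}

Fix $b\in\R^m$ and weights $w_j\ge0$ with sum one. Let $\Phi_0$ be one of the functions
\begin{equation}\label{scal}
\max_{j}\,(F_j(x)-b_j),\qquad \sum_jw_jF_j(x),\qquad \frac1p\sum_{i,j}w_j\zeta_{ij}(x).
\end{equation}
We call the first two the \emph{worst case} objectives and the third the \emph{mean}. An $\eps$-minimizer of a worst case objective over $X$ is $\eps$-weakly efficient. In each case $\Phi_0=\Psi_0\circ\zeta$, where $\Psi_0$ is $1$-Lipschitz for the maximum norm.

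For $\eta>0$ define $\Psi(u)$, in the three respective cases, as
\[
\eta\log\sum_{i,j}e^{(u_{ij}-b_j)/\eta},\qquad \sum_jw_j\,\eta\log\sum_ie^{u_{ij}/\eta},\qquad \Psi_0(u),
\]
and put $\Phi=\Psi\circ\zeta$.

\begin{lem}\label{smooth}
The function $\Psi$ is convex and differentiable, and the entries of $\nabla\Psi$ are nonnegative with sum one. Moreover, $\Phi_0\le\Phi\le\Phi_0+\eta\log(mp)$, and
\begin{equation}\label{stable}
\Psi(u+\gamma)-\Psi(u)\le2\langle\nabla\Psi(u),\gamma\rangle\qquad\text{if } 0\le\gamma_{ij}\le\eta\text{ for all }i,j.
\end{equation}
For the mean, (\ref{stable}) holds for all $\gamma\ge0$.
\end{lem}

\begin{proof}
Only (\ref{stable}) needs a proof. In the first case put $\lambda=\nabla\Psi(u)$. The left side equals $\eta\log\sum\lambda_{ij}e^{\gamma_{ij}/\eta}$, and the claim follows from $\log s\le s-1$ and from $e^s-1\le2s$ on $[0,1]$. In the second case apply this for each $j$. In the third case $\Psi$ is linear.
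\end{proof}

\begin{lem}\label{poly}
If $\pi$ is a polynomial of degree at most $q$ and $|\pi|\le A$ on $[0,\frac12]$, then $|\pi'(0)|\le CA$ and $|\pi(s)|\le C(1+|s|)^qA$ for all $s\in\R$.
\end{lem}

\begin{proof}
All norms on the space of such polynomials are equivalent, so every coefficient of $\pi$ is at most $CA$ in absolute value.
\end{proof}

\section{A randomized Newton-type method for $RC$}

The method has three parts: cutting planes built from single evaluations, a randomized solver for a subproblem on a small ball, and an accelerated rule for moving the ball.

\subsection{Cutting planes from one scenario evaluation}\label{s31}

Let $f=\zeta_{ij}$, let $T$ be the polynomial returned at $z$, and fix $\rho>0$. Put
\[
\omega(t)=18\rho\,\delta\,t+M(18\rho)^{q-1}t^2\qquad(t\ge0).
\]
This function is strictly increasing, and it satisfies $3\omega(t)\le\omega(3t)$ and $\omega(s+t)\le2\omega(s)+2\omega(t)$. Write $e=f-T$. From (\ref{err}), (\ref{model}) and $q\ge2$ we get
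\begin{align}
|e(a)|+10\rho\|\nabla e(a)\|&\le\omega(\|a-z\|)&&\text{for }a\in B(z,8\rho),\label{E1}\\
\|\nabla^2e(x)\|\,\|h\|^2&\le\omega(\|h\|)&&\text{for }x\in B(z,18\rho),\ \|h\|\le18\rho.\label{E2}
\end{align}
For $a\in B(z,8\rho)$ define the \emph{cut}
\begin{equation}\label{cut}
\ell_{z,a}(x)=T(a)+\nabla T(a)^\top(x-a)-2\omega(\|a-z\|).
\end{equation}
All these affine functions are known after the one evaluation at $z$. Let $f_a(x)=f(a)+\nabla f(a)^\top(x-a)$ be the true tangent plane at $a$. By (\ref{E1}),
\begin{equation}\label{sand}
f_a(x)-3\omega(\|a-z\|)\le\ell_{z,a}(x)\le f_a(x)-\omega(\|a-z\|)\qquad\text{for }x\in B(z,2\rho).
\end{equation}
Thus every cut lies below $f$ on $B(z,2\rho)$, and on that ball
\begin{equation}\label{fresh}
\ell_{z,x}(x)\ge f(x)-3\omega(\|x-z\|).
\end{equation}

The next theorem says that if the highest cut at $x$ is far below $f$ at $x$, then it is far below $f$ at all nearby points.

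\begin{thm}\label{key}
Let $x,x'\in B(z,2\rho)$ with $\|x-x'\|\le2\rho$. Let $a$ maximize $\ell_{z,a}(x)$ over $B(z,8\rho)$. Then
\begin{equation}\label{keyineq}
f(x)-\ell_{z,a}(x)\le C_0\big[f(x')-\ell_{z,a}(x')+\omega(\|x-x'\|)\big].
\end{equation}
\end{thm}

\begin{proof}
By maximality, (\ref{sand}) and (\ref{fresh}),
\[
f(x)-\omega(\|a-z\|)\ge\ell_{z,a}(x)\ge f(x)-3\omega(2\rho).
\]
Hence $\|a-z\|\le6\rho$. Put
\[
D=f-f_a,\qquad v=x-x',\qquad d=x'-a,\qquad E=D(x')+\omega(\|a-z\|)+\omega(\|v\|).
\]
The function $D$ is convex and nonnegative, with $D(a)=0$ and $\nabla D(a)=0$. Also $\|d\|\le8\rho$. By (\ref{sand}), the bracket in (\ref{keyineq}) is at least $E$ and the left side is at most $D(x)+3E$. It is therefore enough to prove $D(x)\le CE$.

Let $\theta\in(0,1]$, $h=\theta v$ and $\psi=D(a+h)$. The constants in (\ref{k1})--(\ref{k3}) do not depend on $\theta$. We have $a\pm h\in B(z,8\rho)$, and
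\begin{equation}\label{omegas}
\omega(\|h\|)\le E,\qquad\omega(\|a\pm h-z\|)\le2E.
\end{equation}

\emph{Step 1: growth along $h$.} For $|s|\le2/\theta$ the point $a+sh$ lies in $B(z,10\rho)$. By (\ref{E2}), $D(a+sh)$ differs by at most $s^2E$ from the polynomial
\[
s\mapsto T(a+sh)-T(a)-s\nabla T(a)^\top h .
\]
For $s\in[0,1]$, convexity gives $0\le D(a+sh)\le\psi$. Lemma~\ref{poly} then yields
\begin{equation}\label{k1}
D(a+sh)\le C(1+|s|)^q(\psi+E)\qquad\text{for }|s|\le2/\theta.
\end{equation}

\emph{Step 2: second differences along the segment from $a$ to $x'$.} For $t\in[0,1]$ put
\[
g(t)=D(a+td+h)+D(a+td-h)-2D(a+td)\ge0.
\]
Let $g_T$ be the same expression with $T$ in place of $D$. It is a polynomial in $t$ of degree at most $q$. The difference $g-g_T$ is the second difference of $e$, so $|g-g_T|\le E$ on $[0,1]$ by (\ref{E2}). By (\ref{E1}) and (\ref{omegas}),
\[
|g'(0)-g_T'(0)|\le8\rho\big(\|\nabla e(a+h)\|+\|\nabla e(a-h)\|+2\|\nabla e(a)\|\big)\le6E.
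\]
For $t\le\frac12$, convexity gives $D(a+2td)\le D(x')\le E$ and
\[
D(a+td\pm h)\le\tfrac12D(a+2td)+\tfrac12D(a\pm2h).
\]
Together with (\ref{k1}), this shows that $|g_T|\le C(\psi+E)$ on $[0,\frac12]$. Applying Lemma~\ref{poly} to $g_T$ and returning to $g$, we obtain
\begin{equation}\label{k2}
g(1)+|g'(0)|\le C(\psi+E).
\end{equation}

\emph{Step 3: use of maximality.} By (\ref{sand}) and (\ref{omegas}),
\[
f_{a+h}(x)-6E\le\ell_{z,a+h}(x)\le\ell_{z,a}(x)\le f_a(x).
\]
Since $x-a-h=d+(\theta^{-1}-1)h$, this reads
\[
\psi+\nabla D(a+h)^\top d+(\theta^{-1}-1)\nabla D(a+h)^\top h\le6E .
\]
The tangent plane of $D$ at $a-h$ lies below $D$ at $x'$, so
\[
D(a-h)+\nabla D(a-h)^\top d+\nabla D(a-h)^\top h\le E .
\]
Add the last two inequalities. The terms containing $d$ sum to $g'(0)$. Convexity gives $\nabla D(a+h)^\top h\ge\psi$ and $\nabla D(a-h)^\top h\ge D(a-h)-D(a-2h)$. Hence, by (\ref{k1}) and (\ref{k2}),
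\begin{equation}\label{k3}
\psi/\theta\le7E+|g'(0)|+D(a-2h)\le C_1(\psi+E),
\end{equation}
where we may take $C_1\ge1$.

\emph{Step 4: two choices of $\theta$.} First take $\theta=1/(2C_1)$. Then (\ref{k3}) gives $\psi\le E$, and (\ref{k1}) with $s=1/\theta$ gives $D(a+v)\le CE$. Now take $\theta=1$, so that $\psi=D(a+v)\le CE$. In this case $g(1)=D(x)+D(x'-v)-2D(x')$. So (\ref{k2}) gives $D(x)\le g(1)+2D(x')\le CE$.
\end{proof}

\begin{rem}
The ordinary tangent plane $\ell_{z,z}$ does not satisfy (\ref{keyineq}). For $f(x)=Ax^2$ and $z=x'=0$, the left side would be $Ax^2$, while the right side does not depend on $A$. When $q=2$ and $\nabla^2T$ is positive semidefinite, finding the highest cut is a concave maximization. For $q\ge3$ it is in general a nonconcave one.
\end{rem}

\subsection{Subproblem on a ball}\label{s32}

Let $y\in X$ and $r,\kappa>0$. Consider
\begin{equation}\label{sub}
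\min_{x\in X\cap B(y,r)}\ \Theta(x),\qquad \Theta(x)=\Phi(x)+\frac\kappa2\|x-y\|^2,
\end{equation}
and let $\hat x$ be its unique solution. We assume that
\begin{equation}\label{condA}
\delta\le\sqrt p\,\kappa,\qquad Mr^{q-1}\le p\kappa,
\end{equation}
and, for the worst case objectives only, that
\begin{equation}\label{condB}
3\cdot18^{q-1}(\delta r^2+Mr^{q+1})\le\eta .
\end{equation}
The following procedure halves the radius of a ball known to contain $\hat x$.

\begin{alg}\label{inner}(\textbf{Randomized cutting plane procedure})
The input is a radius $\rho\le r$ and a point $z^0\in X\cap B(y,r)$ with $\|z^0-\hat x\|\le\rho$. Put $Y=X\cap B(y,r)\cap B(z^0,\rho)$ and $\tau=\kappa\rho^2/8$.
\begin{enumerate}[{Step} 1.]
\item Evaluate every scenario at $z^0$. Let $\varphi^0_{ij}$ be the maximum of all cuts (\ref{cut}) obtained for $\zeta_{ij}$. Set $k=0$.
\item Let $x^k$ minimize $\Theta_k(x)=\Psi(\varphi^k(x))+\frac\kappa2\|x-y\|^2$ over $Y$, and put $V_k=\Theta_k(x^k)$.
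\item With probability $1/p$, evaluate every scenario at $x^k$, and return $x^k$ if $\Theta(x^k)-V_k\le\tau$.
\item Put $\lambda=\nabla\Psi(\varphi^k(x^k))$ and $\lambda_i=\sum_j\lambda_{ij}$. Draw $i\in\bar\Lambda$ with probability $(1+p\lambda_i)/(2p)$ and evaluate scenario $i$ at $x^k$.
\item For this $i$ and every $j$, let $\varphi^{k+1}_{ij}$ be the maximum of $\varphi^k_{ij}$ and all the new cuts. Keep the other models. Increase $k$ by one and go to Step 2.
\end{enumerate}
\end{alg}

\begin{thm}\label{innerthm}
Under the conditions above, Algorithm~\ref{inner} makes at most $Cp\log(2p)$ evaluations in expectation. Its output $x$ satisfies $\Theta(x)-\Theta(\hat x)\le\frac\kappa2(\rho/2)^2$, and hence $\|x-\hat x\|\le\rho/2$.
\end{thm}

\begin{proof}
All evaluation points lie in $Y$, which has diameter at most $2\rho$. By (\ref{sand}) and (\ref{fresh}),
\begin{equation}\label{coarse}
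0\le\zeta_{ij}-\varphi_{ij}^k\le3\omega(\rho)\le3\cdot18^{q-1}(\delta\rho^2+M\rho^{q+1})\qquad\text{on }Y.
\end{equation}
Since $\hat x\in Y$, we have $V_k\le V_{k+1}\le\Theta(\hat x)$. The claims about the output follow from the test in Step 3 and the strong convexity of $\Theta$.

Fix an iteration $k$, and put
\[
G=\Theta(x^k)-V_k,\qquad \gamma_{ij}=\zeta_{ij}(x^k)-\varphi^k_{ij}(x^k).
\]
By (\ref{coarse}), (\ref{condB}) and Lemma~\ref{smooth},
\begin{equation}\label{G}
G\le2\sum_{i,j}\lambda_{ij}\gamma_{ij}.
\end{equation}

We use two rules of subdifferential calculus \citep[Theorems VI.4.3.1 and VI.4.4.2]{HL}. First, $\partial(\Psi\circ\varphi^k)(x^k)=\sum\lambda_{ij}\partial\varphi^k_{ij}(x^k)$. Second, each subgradient of a maximum of a compact family of affine functions is a convex combination of the slopes of the active members. By the optimality of $x^k$, there are therefore affine functions $\ell_{ij}\le\varphi_{ij}^k$, each a convex combination of cuts active at $x^k$, such that
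\[
\Big(\sum_{i,j}\lambda_{ij}\nabla\ell_{ij}+\kappa(x^k-y)\Big)^{\!\top}(x-x^k)\ge0\qquad(x\in Y).
\]
With the convexity of $\Psi$, this gives
\begin{equation}\label{dual}
\Theta_{k+1}(x)\ge V_k+\frac\kappa2\|x-x^k\|^2+\sum_{i,j}\lambda_{ij}\big(\varphi_{ij}^{k+1}(x)-\ell_{ij}(x)\big)\qquad(x\in Y).
\end{equation}
Every term of the last sum is nonnegative.

A cut that is active at $x^k$ is the highest at $x^k$ among the cuts from its own evaluation, so Theorem~\ref{key} applies to it. Taking convex combinations, we get
\[
\zeta_{ij}(x)-\ell_{ij}(x)\ge\gamma_{ij}/C_0-\omega(\|x-x^k\|)\qquad(x\in Y).
\]
If scenario $i$ is drawn in Step 4, then (\ref{fresh}) gives
\begin{equation}\label{raise}
\varphi^{k+1}_{ij}(x)-\ell_{ij}(x)\ge\gamma_{ij}/C_0-4\omega(\|x-x^k\|)\qquad(x\in Y,\ j\in\Lambda).
\end{equation}
By the arithmetic-geometric mean inequality, $18\rho\delta t\le\tau/(16C_0)+C\delta^2t^2/\kappa$. Hence (\ref{condA}) implies
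\begin{equation}\label{young}
\omega(t)\le\frac{\tau}{16C_0}+C_2\,p\kappa t^2,\qquad\text{with } C_2\ge1.
\end{equation}

In (\ref{dual}), discard the terms of the other scenarios and multiply those of scenario $i$ by $\alpha_i=1/(8C_2(1+p\lambda_i))\le1$. Then apply (\ref{raise}) and (\ref{young}). Since $4\alpha_i\lambda_iC_2p\kappa\le\kappa/2$, the coefficient of $\|x-x^k\|^2$ remains nonnegative. So, if $i$ is drawn,
\[
V_{k+1}-V_k\ge\frac{\alpha_i}{C_0}\sum_j\lambda_{ij}\Big(\gamma_{ij}-\frac\tau4\Big).
\]
The probability of drawing $i$, multiplied by $\alpha_i$, equals $1/(16C_2p)$. Call iteration $k$ \emph{bad} if $G>\tau$. The procedure cannot stop in a bad iteration, and by (\ref{G}) the conditional expectation of its progress satisfies
\[
\E_k[V_{k+1}-V_k]\ge\frac{G/2-\tau/4}{16C_0C_2p}\ge\frac{G}{Cp}.
\]

Let $Z_k=\Theta(\hat x)-V_k+\tau$. This sequence is nonincreasing and at least $\tau$. By (\ref{coarse}) and (\ref{condA}), $Z_0\le3\omega(\rho)+\tau\le Cp\tau$. In a bad iteration $Z_k\le2G$. Since $\log Z_k-\log Z_{k+1}\ge(V_{k+1}-V_k)/Z_k$, a bad iteration lowers $\log Z_k$ by at least $1/(Cp)$ in conditional expectation. The expected number of bad iterations is therefore at most $Cp\log(2p)$.

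Every other iteration stops with probability $1/p$, so there are at most $p$ of them in expectation. Step 1 costs $p$ evaluations, and each iteration costs at most two in conditional expectation.
\end{proof}

\subsection{An accelerated algorithm for $RC$}\label{s33}

The full algorithm runs in phases. Each phase halves an upper bound $\Delta$ on the error in $\Phi_0$.

\begin{alg}\label{outer}(\textbf{Randomized Newton-type algorithm for $RC$})
\begin{enumerate}[{Step} 1.]
\item Evaluate every scenario at one point of $X$, obtaining polynomials $T_{ij}$. Let $x$ minimize $\Psi_0\big((T_{ij}(\cdot))\big)$ over $X$. Set $\Delta=\delta R^2+MR^{q+1}$.
\item If $\Delta\le\eps$, return $x$. Otherwise put $\eta=\Delta/(8\log(2mp))$. Let $K$ be the least positive integer for which
\[
r=RK^{-3/2},\qquad\kappa=\frac{\Delta K^2}{8R^2}
\]
satisfy (\ref{condA}) and, for a worst case objective, (\ref{condB}). Put $\beta=\kappa r^2=\Delta/(8K)$ and $u=x$, and compute $\Phi(x)$.
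\item Repeat the following $9K$ times.
\begin{enumerate}[(a)]
\item Put $y=x+(u-x)/K$.
\item Starting from $z^0=y$ and $\rho=r$, run Algorithm~\ref{inner} $\lceil\log_2(5\sqrt K)\rceil$ times. After each run, replace $z^0$ by the output and halve $\rho$. Call the last output $x^+$.
\item If $\Phi(x^+)\le\Phi(x)-\beta$, replace $x$ by $x^+$ (a \emph{descent step}). Otherwise replace $u$ by the projection of $u+K(x^+-y)$ onto $X$ (a \emph{null step}).
\end{enumerate}
\item Halve $\Delta$ and go to Step 2.
\end{enumerate}
\end{alg}

The value $\Phi(x^+)$ is available from the last stopping test of Algorithm~\ref{inner}. All evaluations are made at points of $X$.

\subsection{Convergence analysis of Algorithm \ref{outer}}\label{s34}

\begin{lem}\label{phase}
Whenever Algorithm~\ref{outer} enters Step 2, $\Phi_0(x)-\min_X\Phi_0\le\Delta$.
\end{lem}

\begin{proof}
By (\ref{err}), the function minimized in Step 1 is within $\Delta/2$ of $\Phi_0$ on $X$. So the claim holds the first time.

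Suppose that it holds at the start of a phase, and let $x^*$ minimize $\Phi_0$ over $X$. By Lemma~\ref{smooth}, $\Phi_0\le\Phi\le\Phi_0+\Delta/8$. Thus $\Phi(x)-\Phi(x^*)\le9\Delta/8$ at the start, and it is enough to show that $\Phi(x)-\Phi(x^*)\le3\Delta/8$ at the end.

Assume the contrary. Since $\Phi(x)$ never increases, $\Phi(x)-\Phi(x^*)>3\Delta/8$ throughout the phase. In particular, there are at most $6K$ descent steps.

Consider a null step, and put $\bar x=x+(x^*-x)/K\in X$. By convexity, $\Phi(\bar x)\le\Phi(x)-3\beta$. By Theorem~\ref{innerthm},
\[
\|x^+-\hat x\|\le\frac{r}{5\sqrt K},\qquad\Theta(x^+)\le\Theta(\hat x)+\frac\beta2 .
\]
Therefore
\[
\Phi(\hat x)\ge\Theta(\hat x)-\beta/2\ge\Phi(x^+)-\beta>\Phi(x)-2\beta\ge\Phi(\bar x)+\beta .
\]
We claim that
\begin{equation}\label{closer}
\|y-\bar x\|^2-\|\hat x-\bar x\|^2=\|\hat x-y\|^2+2(\hat x-y)^\top(\bar x-\hat x)\ge r^2 .
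\end{equation}
This is clear if $\|\hat x-y\|=r$ and the inner product is nonnegative. In every other case $\bar x-\hat x$ is a feasible direction for (\ref{sub}) at $\hat x$. Then
\[
0\le\Phi(\bar x)-\Phi(\hat x)+\kappa(\hat x-y)^\top(\bar x-\hat x),
\]
so the inner product is at least $\beta/\kappa=r^2$. This proves (\ref{closer}).

Since $\|\hat x-\bar x\|\le\|y-\bar x\|\le R/K=r\sqrt K$, it follows that
\[
\|x^+-\bar x\|^2\le\|y-\bar x\|^2-r^2+\tfrac25r^2+\tfrac1{25}r^2\le\|y-\bar x\|^2-\tfrac12r^2 .
\]
Now $K(y-\bar x)=u-x^*$ and $K(x^+-\bar x)=u+K(x^+-y)-x^*$. Projection onto $X$ does not increase the distance to $x^*$. So a null step lowers $\|u-x^*\|^2$ by at least $K^2r^2/2=R^2/(2K)$, and there are at most $2K$ null steps. This accounts for at most $8K$ of the $9K$ steps, which is a contradiction.
\end{proof}

\subsection{Convergence rate of Algorithm \ref{outer}}\label{s35}

\begin{thm}\label{upper}
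Under the assumptions of Section~\ref{s2}, Algorithm~\ref{outer} stops almost surely and returns an $\eps$-minimizer of $\Phi_0$ over $X$. For a worst case objective this point is $\eps$-weakly efficient for $RC$, and the expected number of evaluations is at most
\[
C\,\Qmax(\mu,\nu)\,\log^2(2mp)\,\log(2+\mu+\nu).
\]
For the mean, the same bound holds with $\Qmean$ in place of $\Qmax$.
\end{thm}

\begin{proof}
Correctness follows from Lemma~\ref{phase}. By Theorem~\ref{innerthm}, a phase costs at most $CK\log(2K)\,p\log(2p)$ evaluations in expectation.

Let $\mu_\Delta$ and $\nu_\Delta$ be given by (\ref{munu}) with $\Delta$ in place of $\eps$, and put $L=\log(2mp)$. Condition (\ref{condA}) says that
\[
K^2\ge8\nu_\Delta/\sqrt p,\qquad K^{(3q+1)/2}\ge8\mu_\Delta/p .
\]
Condition (\ref{condB}) holds as soon as
\[
K^3\ge CL\nu_\Delta,\qquad K^{(3q+3)/2}\ge CL\mu_\Delta .
\]
Let $\bar K$ be $\Qmax/p$ or $\Qmean/p$, according to the objective. Number the phases backwards from the last, starting at $l=0$. Phase $l$ has $\Delta>2^l\eps$, so its parameter satisfies $K\le CL^{1/3}(1+2^{-cl}\bar K)$. There are at most $C\log(2+\mu+\nu)$ phases. Hence
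\[
\sum_{\text{phases}}K\log(2K)\le CL\big(\log(2+\mu+\nu)+\bar K\big)\log(2\bar K)\le CL\bar K\log(2+\mu+\nu).
\]
The last step uses $\log(2\bar K)\le C\min\{\bar K,\log(2+\mu+\nu)\}$.
\end{proof}

With strong convexity and exact Hessians, the method ends with a superlinear stage.

\begin{cor}
Suppose in addition that $\delta=0$ and that every $\zeta_{ij}$ is strongly convex with a known modulus $\sigma>0$. Put $\chi=MR^{q-1}/\sigma$. Then an $\eps$-weakly efficient point of $RC$ can be found with at most
\[
C\,\Qmax(\chi,0)\log^2(2mp)\log(2+\chi)+Cp\log\log(4+\sigma R^2/\eps)
\]
evaluations in expectation.
\end{cor}

\begin{proof}
Fix a worst case objective, which is $\sigma$-strongly convex. Suppose that its minimizer lies in a known compact convex subset of $X$ of diameter at most $R'$, and put $\mu'=32M(R')^{q-1}/\sigma$.

If $\mu'>1$, apply Theorem~\ref{upper} on this subset with accuracy $\sigma(R')^2/32$. This locates the minimizer to within $R'/4$, so $R'$ can be halved. The values $\mu'$ decrease geometrically from $32\chi$, and these runs together cost at most the first term.

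If $\mu'\le1$, use Step 1 of Algorithm~\ref{outer} alone. It costs $p$ evaluations and has error at most $M(R')^{q+1}\le\mu'\sigma R^2/32$. It allows $R'$ to be multiplied by $\sqrt{\mu'}/2$, so the next value of $\mu'$ is at most $(\mu')^{3/2}/2$. This gives the second term.
\end{proof}

\subsection{Lower bounds}\label{s36}

An algorithm may now choose each pair $(z,i)\in X\times\bar\Lambda$, and its output in $X$, as any measurable function of the earlier answers and of a random seed. An instance consists of convex functions as in Section~\ref{s2}, together with answers that satisfy Definition~\ref{oracle}.

\begin{thm}\label{lower}
For all $q\ge2$, $m$, $p$, $R$, $M$, $\delta$ and $\eps$, there is a dimension $n$ with the following property. Let $X=B(0,R/2)\subset\R^n$. If a randomized algorithm makes at most $Q$ evaluations and, on every instance, returns an $\eps$-weakly efficient point of $RC$ with probability at least $2/3$, then $Q\ge c\,\Qmax(\mu,\nu)$. If it must instead return an $\eps$-minimizer of the mean, then $Q\ge c\,\Qmean(\mu,\nu)$.
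\end{thm}

By Markov's inequality, Algorithm~\ref{outer} has success probability at least $2/3$ when it is stopped at three times the bound of Theorem~\ref{upper}. So the two theorems match up to logarithmic factors.

In all instances below, $\zeta_{ij}=f_i$ does not depend on $j$. The $f_i$ are nonnegative on $X$ and have a common zero there. The error of a point is therefore $\max_if_i$ for $RC$ and $\bar f=\frac1p\sum_if_i$ for the mean, and the first is at least the second. We draw the instance at random. By fixing the seed, it is enough to treat deterministic algorithms that make exactly $Q$ evaluations.

\begin{lem}\label{chain}
Let $N\ge1$ be an integer, and let $S$ be either $MR^{q+1}N^{-(3q+1)/2}$ or $\delta R^2N^{-2}$. In sufficiently high dimension there is a random instance on which the output $x$ of every algorithm with $Q\le pN/16$ satisfies, with probability greater than $1/2$,
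\[
\max_if_i(x)\ge cS/N\qquad\text{and}\qquad\bar f(x)\ge cS/p .
\]
\end{lem}

\begin{proof}
Split $\R^n$ into $N$ orthogonal blocks of dimension $d$, and let $v_t$ be a uniformly random unit vector in block $t$. Put
\[
\alpha=\frac{R}{2\sqrt N},\qquad\gamma=\frac{\alpha}{3N},\qquad s_0(x)=\alpha,\qquad s_t(x)=v_t^\top x .
\]
For $t=1,\dots,N$ define the \emph{link}
\[
h_t(x)=A\,h\Big(\frac{s_{t-1}(x)-s_t(x)}{\gamma}-1\Big),
\]
where $A$ and the convex nondecreasing function $h$, which vanishes on $(-\infty,0]$, are chosen below. Give link $t$ to a uniformly random scenario $i_t$, and let $f_i$ be the sum of the links of scenario $i$. All random choices are independent. Every link vanishes at $\alpha\sum_tv_t\in X$.

The linear map $x\mapsto\big((v_{t-1}-v_t)^\top x/\gamma\big)_t$, with $v_0=0$, has norm at most $2/\gamma$. For the first value of $S$ take
\[
h(s)=\max\{s,0\}^{q+1},\qquad A=M(\gamma/2)^{q+1}/(q+1)! .
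\]
Then every sum of distinct links has an $M$-Lipschitz $q$-th derivative, and an evaluation returns the Taylor polynomial of degree $q$. For the second value take
\[
h''(s)=\min\{\max\{s,0\},1\},\qquad A=\delta\gamma^2/4 .
\]
Then every such sum has a Hessian of norm at most $\delta$, and an evaluation returns the tangent plane. In both cases (\ref{model}) holds.

If $s_N(x)\le\gamma/3$, then the average of $s_{t-1}(x)-s_t(x)$ over $t$ is at least $2\gamma$. Jensen's inequality gives
\begin{equation}\label{energy}
\sum_th_t(x)\ge NAh(1)\ge cS .
\end{equation}
This implies both inequalities of the lemma. It remains to show that the output satisfies $s_N(x)\le\gamma/3$ with probability greater than $1/2$.

Consider a modified run with a counter $l$, initially zero. When scenario $i$ is queried, increase $l$ by one if $l<N$ and $i=i_{l+1}$. Then answer using only those links of scenario $i$ whose index is at most $l$. Treat the output as a further point, which receives no answer.

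A point chosen while $l<t$, and the event that it is so chosen, depend only on $i_1,\dots,i_N$ and $v_1,\dots,v_{t-1}$. By Chebyshev's inequality and a union bound, the probability that $|s_t(x)|>\gamma/3$ for some $t$ and some point $x$ chosen while $l<t$ is at most $9(Q+1)NR^2/(d\gamma^2)$. This is below $1/10$ for large $d$. Outside this event, all links with index at least $l+2$ vanish near a point chosen at counter value $l$. Link $l+1$ is either included in the answer or belongs to another scenario. So the modified run coincides with the true run.

Call link $t$ \emph{quick} if the counter passes from $t-1$ to $t$ within $p/8$ queries. Until this passage, the modified answers do not depend on $i_t$. Hence link $t$ is quick with probability at most $1/8$. If the counter reaches $N$ within $pN/16$ queries, then at least $N/2$ links are quick. By Markov's inequality this has probability at most $1/4$. Thus, with probability at least $1-\frac1{10}-\frac14$, the true output satisfies $|s_N(x)|\le\gamma/3$.
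\end{proof}

In the next construction every link is shared among all scenarios, and each scenario hides its share in the error of its Hessian.

\begin{lem}\label{tree}
Let $N\ge1$ be an integer with $\eps\le\delta R^2/(64\sqrt p\,N^2)$. In sufficiently high dimension there is a random instance with convex quadratic $f_i$ on which every algorithm with $Q\le pN/100$ achieves $\bar f\le\eps$ with probability less than $2/3$.
\end{lem}

\begin{proof}
Let $W_0=\R^d$ and $W_t=(W_{t-1})^p$. The variable is $x=(x_1,\dots,x_N)$, where $x_t=(x_{t1},\dots,x_{tp})\in W_t$. Fix a unit vector $v_0\in W_0$, and put $\alpha=R/(2\sqrt N)$ and $x_0=\alpha v_0$. Let $O_{ti}$ be independent, uniformly distributed orthogonal maps of $W_{t-1}$. Define
\[
f_i(x)=\frac{\delta\sqrt p}{4}\sum_{t=1}^N\big\|x_{ti}-p^{-1/2}O_{ti}x_{t-1}\big\|^2 .
\]
The only random part of $f_i$ is $-\frac\delta2\sum_tx_{ti}^\top O_{ti}x_{t-1}$, whose Hessian has norm at most $\delta$. An evaluation returns the quadratic with the true value and gradient and with the Hessian of the nonrandom part. This satisfies (\ref{model}).

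The map $O_t=p^{-1/2}(O_{t1};\dots;O_{tp})$ is an isometry from $W_{t-1}$ into $W_t$. Put $v_t=O_tv_{t-1}$. All $f_i$ vanish at $\alpha(v_1,\dots,v_N)\in X$. By the triangle and Cauchy--Schwarz inequalities,
\[
\bar f(x)=\frac{\delta}{4\sqrt p}\sum_t\|x_t-O_tx_{t-1}\|^2\ge\frac{\delta}{4\sqrt p\,N}\|x_N-\alpha v_N\|^2 .
\]
Let $\hat v$ be the last block of the output divided by its norm, or zero if that block vanishes. If $\bar f\le\eps$, then $\|x_N-\alpha v_N\|\le\alpha/2$, and so $\hat v^\top v_N\ge\sqrt3/2$. Success with probability at least $2/3$ would therefore give
\begin{equation}\label{corr}
\E[\hat v^\top v_N]\ge\tfrac23\cdot\tfrac{\sqrt3}2-\tfrac13>\tfrac15 .
\end{equation}

The answer to a query $(x,i)$ is determined by the \emph{forward} products $O_{ti}x_{t-1}$ and the \emph{backward} products $O_{ti}^\top x_{ti}$. Reveal these one at a time, in decreasing order of $t$. At each moment, the revealed products specify each $O_{ti}$ on a known subspace $S_{ti}$, and $\sum_i\dim S_{ti}\le2Q$. By orthogonal invariance and induction on the number of products, the maps are conditionally independent, and each is uniformly distributed among the orthogonal maps with the specified restriction.

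The conditional mean $\bar O_{ti}$ thus equals $O_{ti}$ on $S_{ti}$ and vanishes on $S_{ti}^\perp$. The conditional mean $\bar O_t$ has norm at most one and rank at most $2Q$. By conditional independence, the conditional mean of $v_t$ is
\[
\bar v_t=\bar O_t\cdots\bar O_1v_0 .
\]
This is a martingale as the products are revealed.

A product that enlarges $S_{ti}$ adds $ba^\top$ to $\bar O_{ti}$, where $a$ and $b$ are unit vectors. For a forward product, $a$ is determined by the past and $b$ is uniform on the unit sphere of a known subspace of dimension at least $d-2Q$. For a backward product the roles of $a$ and $b$ are exchanged. The vector $\bar v_s$ does not change for $s<t$. For $s\ge t$ it changes by
\[
p^{-1/2}(a^\top\bar v_{t-1})\,\bar O_s\cdots\bar O_{t+1}\,J_ib,
\]
where $J_i$ embeds $W_{t-1}$ as the $i$-th block of $W_t$. We bound the conditional expectation of the squared norm of this change in three cases.
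\begin{enumerate}[(i)]
\item For a backward product it is at most $1/(d-2Q)$.
\item For a forward product with $s>t$ it is at most $2Q/(d-2Q)$, by the bound on the rank of $\bar O_{t+1}$.
\item For a forward product with $s=t$ it is at most $\|\bar v_{t-1}\|^2/p$. Because of the order of revealing, $\bar v_{t-1}$ still has the value that it had before the current query.
\end{enumerate}

Let $A_t(k)=\E\|\bar v_t\|^2$ after $k$ queries. Then $A_0(k)=1$, and $A_t(0)=0$ for $t\ge1$. Martingale increments are orthogonal, so
\[
A_t(k)\le A_t(k-1)+A_{t-1}(k-1)/p+o(1)
\]
as $d\to\infty$, uniformly over algorithms. By induction,
\[
A_N(Q)\le\binom QN p^{-N}+o(1)\le\Big(\frac{3Q}{pN}\Big)^N+o(1)<\frac1{25}
\]
for large $d$. Hence $\E[\hat v^\top v_N]=\E[\hat v^\top\bar v_N]<1/5$, which contradicts (\ref{corr}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
It is enough to bound $Q$ below by a constant multiple of the largest term of (\ref{Qmax}) or (\ref{Qmean}).

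For the term $p$, take $n=1$ and a random sign $s$. Give one uniformly random scenario the function $(4p\eps/R)(R/2-sx)$, and give the others the zero function. Success requires $sx>0$. The special scenario is queried with probability at most $Q/p$, and otherwise the output is independent of $s$. The success probability is thus at most $Q/p+1/2$, so $Q\ge p/6$. This also settles every other term when it is at most $Cp$. We may therefore assume that the integers $N$ below are positive.

Apply Lemma~\ref{chain} with the first value of $S$. The choice $N=\lfloor c(\mu/p)^{2/(3q+1)}\rfloor$ with small $c$ makes both errors exceed $\eps$. The choice $N=\lfloor c\mu^{2/(3q+3)}\rfloor$ makes the error for $RC$ exceed $\eps$. So does $N=\lfloor c\nu^{1/3}\rfloor$ with the second value of $S$. In each case $Q>pN/16$. Finally, Lemma~\ref{tree} with $N=\lfloor(\nu/\sqrt p)^{1/2}/8\rfloor$ gives $Q>pN/100$ for both problems.
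\end{proof}

Our last result shows that the gain requires randomization.

\begin{thm}\label{det}
In the setting of Theorem~\ref{lower}, a deterministic algorithm that succeeds on every instance needs $Q\ge c\,p\,(1+\mu^{2/(3q+1)}+\nu^{1/2})$ evaluations in a suitable dimension. This holds both for $RC$ and for the mean.
\end{thm}

\begin{proof}
Theorem~\ref{lower} covers the case $p=1$ and the term $p$. Let $p\ge2$ and $Q=N\lfloor p/2\rfloor$, and divide the queries into $N$ periods of equal length. Use the links of Lemma~\ref{chain} with $d>Q+1$, but choose them during the run.

In period $t$, answer using only the links $1,\dots,t-1$. At the end of the period choose $v_t$ orthogonal to all points queried so far, and also to the output if $t=N$. Give link $t$ to every scenario that was not queried in period $t$.

The answers in period $t$ are correct for the final instance, because the queried scenarios do not own link $t$ and all later links vanish near the queried points. Each link belongs to at least half of the scenarios. By (\ref{energy}), the output satisfies $\max_if_i\ge\bar f\ge cS$. Taking $N=\lfloor c\mu^{2/(3q+1)}\rfloor$ or $N=\lfloor c\nu^{1/2}\rfloor$ completes the proof.
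\end{proof}

\section{Conclusions}\label{s4}

For convex scenarios and every order $q\ge2$, the number of scenario evaluations needed to solve $RC$ in high dimension is $\Qmax$, up to logarithmic factors. The bound is attained by a cutting plane method that updates one randomly chosen scenario at a time. With many scenarios it is polynomially smaller than the cost of any deterministic method. Taking the worst case instead of the mean adds the terms $p\mu^{2/(3q+3)}$ and $p\nu^{1/3}$. Using Hessians of accuracy $\delta$ instead of exact ones adds the terms $p\nu^{1/3}$ and $p^{3/4}\nu^{1/2}$.

The logarithmic gap remains open, as does the complexity in a fixed low dimension. We have also not shown that the same number of evaluations can be reached with polynomial arithmetic cost. For $q\ge3$ this would require an efficient substitute for the highest cut in Theorem~\ref{key}.

\end{document}
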